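\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eadd}{\oplus_{\mathrm{E}}}
\newcommand{\emul}{\otimes_{\mathrm{E}}}
\DeclareMathOperator{\sech}{sech}

\title{One Change of Coordinates for Klein Hyperbolic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

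\begin{document}
\maketitle

\begin{abstract}
Hyperbolic neural networks in the Klein model rest on a theorem of Mao, Gu, Werner and Zou: scaling and translation, defined through tangent spaces, coincide with Einstein scalar multiplication and Einstein addition. Their proof transfers a theorem from the Poincar\'e ball by several pages of algebra. In this note, we prove the full result from the Klein metric by one substitution. In the new coordinates, Einstein addition adds a constant to the first coordinate, and the metric is independent of that coordinate and even in the others. The required geodesic, isometry and parallel transport can then be read off. The proof has two short computations. It uses no Poincar\'e ball, no Minkowski space, no gyrogroup identity, and no formula for the exponential map away from the origin.
\end{abstract}

\noindent\textbf{Keywords:} Klein model, Einstein addition, parallel transport, Fermi coordinates

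\section{Introduction}

Hyperbolic neural networks (HNNs) represent hierarchical data in a space of constant negative curvature. Such a space has no linear structure, so a linear layer is usually assembled from exponential maps, logarithmic maps and parallel transport. \citet{ganea} showed that in the Poincar\'e ball these compositions reduce to the M\"obius operations. \citet[Theorems 6 and 7]{mao} proved the counterpart for the Klein ball with origin $\vo$:
\begin{equation}\label{eq:main}
r\emul\vx=\exp_\vo\bigl(r\log_\vo(\vx)\bigr),
\qquad
P_{\vo\to\vx}(\vv)=\log_\vx\bigl(\vx\eadd\exp_\vo(\vv)\bigr).
\end{equation}

Nearly all of the work lies in the second identity. Mao et al.\ start from the theorem of Ganea et al., carry points and tangent vectors between the two balls, and then expand and factor a M\"obius sum until it matches an Einstein sum. A shorter route passes through Lorentz boosts. Both routes establish the geometry in another model and then bring it back.

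In this paper, we prove \eqref{eq:main} directly from the Klein metric, in every dimension and for all $r$, $\vx$ and $\vv$. Choose a unit vector $\vu$ with $\vx=\tanh(a)\vu$, and write the points of the ball as
\[
\tanh(t)\,\vu+\sech(t)\,\vz,\qquad \vz\perp\vu,\quad \norm{\vz}<1.
\]
Einstein addition of $\vx$ becomes the shift $(t,\vz)\mapsto(t+a,\vz)$. The metric does not involve $t$, so the shift is an isometry. The metric is also even in $\vz$, so its Christoffel symbols vanish on the axis $\vz=\mathbf0$, and the differential of the shift is parallel transport along that axis. The second identity in \eqref{eq:main} now says only that an isometry commutes with the exponential map.

\section{Related Works}

\paragraph{The Klein model in neural networks}
The algebra of the Einstein operations, including their isomorphism with the M\"obius operations, is developed by \citet{ungar}. After \citet{mao}, \citet{chen} worked out the Riemannian operators of the Klein model for arbitrary negative curvature, again using its relation to the Poincar\'e ball. \citet{zhang} built classification, normalization and convolution layers in this model.

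\paragraph{Einstein addition and parallel transport}
The geometric content of \eqref{eq:main} is older than its use in learning. That a translation along a geodesic of a symmetric space induces parallel transport goes back to \'E.~Cartan; see \citet[Chapter IV]{helgason}, and \citet{kim} for the connection with gyrogroups. \citet{barabanov} recover Einstein addition and related operations from their metric tensors. The closest work to ours is that of \citet[Section 3.2]{ferreira}. Working in projectivized Minkowski space, they add rapidities by parallel transport, relate this sum to velocity addition, and describe the latter as a hyperbolic translation. \citet[Section 2 and Appendix B]{giulini} derives Einstein addition from boosts and shows that boosts give parallel transport on the hyperboloid.

Our proof shares with these works the idea of viewing Einstein addition as a translation. The simplification is in the verification. Starting from the Klein metric, the argument by boosts has five steps:
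\begin{enumerate}\itemsep0pt
\item identify the Klein ball isometrically with the hyperboloid;
\item express the connection of the hyperboloid through that of Minkowski space;
\item check that boosts are isometries;
\item solve the geodesic and transport equations on the hyperboloid;
\item check that a boost projects to Einstein addition.
\end{enumerate}
Here Lemma~\ref{lem:metric}, a computation about as long as step 1, replaces steps 1--4, and Lemma~\ref{lem:shift} takes the place of step 5. Each of the five steps is standard, so the saving over this route is in steps and prerequisites. The saving over the proof of \citet{mao} is also one of length.

\paragraph{Coordinates along a geodesic}
The coordinates themselves are classical. They are Fermi coordinates about a diameter, with the distance to the diameter replaced by its hyperbolic tangent. Our computation of the metric combines the hemisphere form of the Klein metric \citep{cannon} with the usual check that Mercator's projection is conformal. We carry it out in full, and no result mentioned in this section is used in the proofs.

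\section{The Klein Model along a Diameter}

For $n\ge1$, the Klein model is the ball $\K^n=\{\vp\in\R^n:\norm{\vp}<1\}$ with origin $\vo=\mathbf0$ and metric
\begin{equation}\label{eq:klein}
g=\frac{\norm{d\vp}^2}{1-\norm{\vp}^2}+\frac{(\vp\cdot d\vp)^2}{(1-\norm{\vp}^2)^2}.
\end{equation}
All norms and dot products are Euclidean. We write $\exp_\vx$ for the exponential map of $g$, $\log_\vx$ for its inverse, and $P_{\vo\to\vx}$ for Levi-Civita parallel transport along the geodesic from $\vo$ to $\vx$. The proofs will show that these maps are globally well defined. Appendix~\ref{apd:facts} states the two textbook facts that we use, and Appendix~\ref{apd:proofs} contains the proofs.

\paragraph{Coordinates}
Fix a unit vector $\vu\in\R^n$. For $t\in\R$ and $\vz\in\vu^\perp$ with $\norm{\vz}<1$, put
\begin{equation}\label{eq:chart}
\Phi(t,\vz)=\tanh(t)\,\vu+\sech(t)\,\vz .
\end{equation}
The hyperplane $\vp\cdot\vu=\tanh t$ meets $\K^n$ in a ball of radius $\sech t$. Hence $\Phi$ is a bijection onto $\K^n$, with smooth inverse $t=\tanh^{-1}(\vp\cdot\vu)$, $\vz=\cosh(t)\vp-\sinh(t)\vu$. After choosing an orthonormal basis of $\vu^\perp$, we may use $(t,\vz)$ as global coordinates. When $n=1$, the only coordinate is $t$.

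\begin{lemma}\label{lem:metric}
In the coordinates $(t,\vz)$, the Klein metric is
\begin{equation}\label{eq:metric}
g=\frac{dt^2+\norm{d\vz}^2}{1-\norm{\vz}^2}+\frac{(\vz\cdot d\vz)^2}{(1-\norm{\vz}^2)^2}.
\end{equation}
\end{lemma}

\paragraph{Geodesics and parallel transport}
For $a\in\R$, define the shift $T_a:\K^n\to\K^n$ by
\[
T_a\bigl(\Phi(t,\vz)\bigr)=\Phi(t+a,\vz).
\]
The coefficients of \eqref{eq:metric} are independent of $t$ and unchanged under $\vz\mapsto-\vz$. These two properties give all the geometry we need.

\begin{corollary}\label{cor:axis}
The curve $t\mapsto\tanh(t)\vu$ is a geodesic. The shift $T_a$ is an isometry, and its differential at $\vo$ is parallel transport along this geodesic from $\vo$ to $\tanh(a)\vu$.
\end{corollary}

The geodesic has initial velocity $\vu$, so
\begin{equation}\label{eq:exp}
\exp_\vo(t\vu)=\tanh(t)\,\vu\qquad\text{for all $t\in\R$ and all unit vectors $\vu$.}
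\end{equation}
In particular, $\exp_\vo:\R^n\to\K^n$ is a bijection, and exactly one geodesic segment joins $\vo$ to any given point.

\section{Einstein Operations for Klein Networks}

We recall the Einstein operations in Section~\ref{sec:def}, identify them with the tangent space constructions in Section~\ref{sec:connect}, and recover the Klein linear layer in Section~\ref{sec:layer}.

\subsection{Einstein Addition and Scalar Multiplication}\label{sec:def}

For $\vx,\vy\in\K^n$ and $r\in\R$, let $\gamma_\vx=(1-\norm{\vx}^2)^{-1/2}$. The Einstein operations \citep{ungar} are
\begin{align}
\vx\eadd\vy&=\frac{1}{1+\vx\cdot\vy}\left(\vx+\frac{\vy}{\gamma_\vx}+\frac{\gamma_\vx}{1+\gamma_\vx}(\vx\cdot\vy)\,\vx\right),\label{eq:add}\\
r\emul\vx&=\tanh\bigl(r\tanh^{-1}\norm{\vx}\bigr)\frac{\vx}{\norm{\vx}}\quad(\vx\ne\vo),\qquad r\emul\vo=\vo.\label{eq:mul}
\end{align}
We use nothing about them beyond these definitions.

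\subsection{Identifying the Tangent Space Constructions}\label{sec:connect}

\paragraph{Einstein addition as a shift}
The second of our two computations expresses \eqref{eq:add} in the coordinates \eqref{eq:chart}.

\begin{lemma}\label{lem:shift}
If $\vx=\tanh(a)\vu$, then $\vx\eadd\vy=T_a(\vy)$ for every $\vy\in\K^n$.
\end{lemma}

\paragraph{Scaling}
The first identity in \eqref{eq:main} follows from \eqref{eq:exp} alone.

\begin{theorem}[Theorem 6 of Mao et al.]\label{thm:mul}
For all $r\in\R$ and $\vx\in\K^n$,
\[
r\emul\vx=\exp_\vo\bigl(r\log_\vo(\vx)\bigr).
\]
\end{theorem}

\paragraph{Parallel transport}
Corollary~\ref{cor:axis} and Lemma~\ref{lem:shift} together give the main theorem.

\begin{theorem}[Theorem 7 of Mao et al.]\label{thm:add}
For all $\vx\in\K^n$ and $\vv\in\mathcal T_\vo\K^n$,
\[
P_{\vo\to\vx}(\vv)=\log_\vx\bigl(\vx\eadd\exp_\vo(\vv)\bigr).
\]
\end{theorem}

The proof needs no explicit formula for the transport, but it yields one.

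\begin{corollary}\label{cor:pt}
For all $\vx\in\K^n$ and $\vv\in\mathcal T_\vo\K^n$, in Cartesian coordinates,
\begin{equation}\label{eq:pt}
P_{\vo\to\vx}(\vv)=\frac{\vv}{\gamma_\vx}-\frac{\vx\cdot\vv}{1+\gamma_\vx}\,\vx .
\end{equation}
\end{corollary}

We claim no novelty for \eqref{eq:pt}; see \citet{chen} and \citet{zhang} for closed forms of the Klein operators. We record it because it differs from Proposition~5 in the arXiv version of \citet{mao}. For $\vx=\frac35\ve_1$ and $\vv=\ve_1$, formula \eqref{eq:pt} gives $\frac{16}{25}\ve_1$, of $g$-length $1$ at $\vx$. That proposition gives $-\frac{34}{25}\ve_1$, of $g$-length $\frac{17}{8}$, which cannot be the transport of a unit vector. Their proofs of \eqref{eq:main} do not use the proposition and are unaffected.

\paragraph{Other curvatures}
The Klein model of curvature $-1/c^2$ is the ball of radius $c$. The dilation $\vp\mapsto c\vp$ pulls its metric back to $c^2g$, which has the same connection as $g$. It also pulls the Einstein operations of that ball back to \eqref{eq:add} and \eqref{eq:mul}. Theorems~\ref{thm:mul} and~\ref{thm:add} therefore hold for every negative curvature.

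\subsection{The Klein Linear Layer}\label{sec:layer}

For a real $m\times n$ matrix $\mM$ and $\vx\in\K^n$, \citet{mao} define $\mM\emul\vx=\exp_\vo(\mM\log_\vo(\vx))\in\K^m$. Their formulas for the bias and the weights (the latter is their Theorem~9) now follow.

\begin{corollary}\label{cor:layer}
For $\vx,\vb\in\K^n$, the bias translation is $\exp_\vx\bigl(P_{\vo\to\vx}(\log_\vo(\vb))\bigr)=\vx\eadd\vb$. The weight transformation is
\begin{equation}\label{eq:matrix}
\mM\emul\vx=\tanh\left(\frac{2\norm{\mM\vx}}{\norm{\vx}}\tanh^{-1}\frac{\norm{\vx}}{1+\sqrt{1-\norm{\vx}^2}}\right)\frac{\mM\vx}{\norm{\mM\vx}}
\end{equation}
if $\mM\vx\ne\mathbf0$, and $\mM\emul\vx=\vo$ otherwise. For $r\in\R$ and matrices of compatible sizes,
\[
(\mM\mM')\emul\vx=\mM\emul(\mM'\emul\vx),\qquad (r\mM)\emul\vx=r\emul(\mM\emul\vx).
\]
If $\mM$ is orthogonal, then $\mM\emul\vx=\mM\vx$.
\end{corollary}

\section{Conclusion}

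In coordinates adapted to the diameter through $\vx$, Einstein addition of $\vx$ is an ordinary translation, and the Klein metric is Euclidean to first order along that diameter. These two observations prove the identities behind the Klein linear layer without solving a differential equation or importing a result from another model.

\appendix

\section{Riemannian Geometry}\label{apd:facts}

A geodesic is a curve whose velocity is parallel along it. We use two facts that hold on every Riemannian manifold \citep[Chapters 4 and 5]{lee}.

\begin{itemize}
\item[(A)] Suppose that, in some chart, all first partial derivatives of the metric coefficients vanish at the points of a curve. Then vector fields with constant components are parallel along that curve, because the Christoffel symbols $\Gamma^k_{ij}=\frac12\sum_l g^{kl}(\partial_ig_{jl}+\partial_jg_{il}-\partial_lg_{ij})$ vanish there.

\item[(B)] An isometry $T$ takes geodesics to geodesics. Hence, whenever $\exp_\vp(\vv)$ is defined, so is $\exp_{T(\vp)}(dT_\vp\vv)$, and it equals $T(\exp_\vp(\vv))$.
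\end{itemize}

\section{Proofs}\label{apd:proofs}

\subsection{Proof of Lemma~\ref{lem:metric}}

Put $s=\sqrt{1-\norm{\vp}^2}$. Since $s\,ds=-\vp\cdot d\vp$, formula \eqref{eq:klein} reads $g=(\norm{d\vp}^2+ds^2)/s^2$.

For $\vp=\Phi(t,\vz)$ we have $s=\sigma\sech t$, where $\sigma=\sqrt{1-\norm{\vz}^2}$. The vector $\vw=(\vz,\sigma)$ has norm $1$, so $\vw\cdot d\vw=0$, and
\begin{align*}
\norm{d\vp}^2+ds^2
&=(d\tanh t)^2+\norm{d(\vw\sech t)}^2\\
&=(\sech^4t+\sech^2t\,\tanh^2t)\,dt^2+\sech^2t\,\norm{d\vw}^2
=\sech^2t\,\bigl(dt^2+\norm{d\vw}^2\bigr).
\end{align*}
Dividing by $s^2$ gives $g=(dt^2+\norm{d\vz}^2+d\sigma^2)/\sigma^2$. This is \eqref{eq:metric}, because $\sigma\,d\sigma=-\vz\cdot d\vz$. \qed

\subsection{Proof of Corollary~\ref{cor:axis}}

The coefficients of \eqref{eq:metric} do not depend on $t$, so $T_a$ is an isometry. They are also even in $\vz$, so all their first partial derivatives vanish on the axis $t\mapsto\Phi(t,\mathbf0)=\tanh(t)\vu$. By (A), fields with constant $(t,\vz)$-components are parallel along the axis. The velocity $\partial_t$ is such a field, so the axis is a geodesic. Finally, parallel transport along the axis and the differential of $T_a$ both leave the $(t,\vz)$-components of a vector unchanged, so they agree. \qed

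\subsection{Proof of Lemma~\ref{lem:shift}}

Write $\vy=\Phi(t,\vz)$. Then $\gamma_\vx=\cosh a$ and $\vx\cdot\vy=\tanh a\,\tanh t$. Since $\tanh^2a=1-\gamma_\vx^{-2}$, the last term in the bracket of \eqref{eq:add} equals $(1-\gamma_\vx^{-1})\tanh(t)\vu$. By the addition formulas for $\tanh$ and $\cosh$,
\[
\vx\eadd\vy
=\frac{(\tanh a+\tanh t)\,\vu+\sech(a)\sech(t)\,\vz}{1+\tanh a\,\tanh t}
=\tanh(t+a)\,\vu+\sech(t+a)\,\vz .
\]
The right side is $T_a(\vy)$. \qed

\subsection{Proof of Theorem~\ref{thm:mul}}

Write $\vx=\tanh(a)\vu$ with $a\ge0$ and $\norm{\vu}=1$; if $\vx=\vo$, take $a=0$ and any unit vector $\vu$. By \eqref{eq:exp}, $\log_\vo(\vx)=a\vu$ and $\exp_\vo(ra\vu)=\tanh(ra)\vu=r\emul\vx$. \qed

\subsection{Proof of Theorem~\ref{thm:add}}

Again write $\vx=\tanh(a)\vu$. By Corollary~\ref{cor:axis}, $T_a$ is an isometry that sends $\vo$ to $\vx$ and has differential $P_{\vo\to\vx}$ at $\vo$. By (B) and Lemma~\ref{lem:shift},
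\begin{equation}\label{eq:final}
\exp_\vx\bigl(P_{\vo\to\vx}(\vv)\bigr)=T_a\bigl(\exp_\vo(\vv)\bigr)=\vx\eadd\exp_\vo(\vv)
\end{equation}
for every $\vv$. The maps $P_{\vo\to\vx}$, $T_a$ and $\exp_\vo$ are bijections, so the first equality shows that $\exp_\vx:\mathcal T_\vx\K^n\to\K^n$ is one too. Applying its inverse $\log_\vx$ to \eqref{eq:final} proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:pt}}

By Corollary~\ref{cor:axis} and Lemma~\ref{lem:shift}, $P_{\vo\to\vx}$ is the differential of $\vy\mapsto\vx\eadd\vy$ at $\vo$. By \eqref{eq:add}, this differential sends $\vv$ to
\[
\frac{\vv}{\gamma_\vx}+\frac{\gamma_\vx}{1+\gamma_\vx}(\vx\cdot\vv)\,\vx-(\vx\cdot\vv)\,\vx ,
\]
which is \eqref{eq:pt}. \qed

\subsection{Proof of Corollary~\ref{cor:layer}}

The bias formula is \eqref{eq:final} with $\vv=\log_\vo(\vb)$. Clearly $\mM\emul\vo=\vo$. For $\vx\ne\vo$, put $a=\tanh^{-1}\norm{\vx}$, so that $\mM\log_\vo(\vx)=a\,\mM\vx/\norm{\vx}$. If $\mM\vx=\mathbf0$, this gives $\mM\emul\vx=\vo$. Otherwise \eqref{eq:exp} gives
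\[
\mM\emul\vx=\tanh\left(\frac{a\norm{\mM\vx}}{\norm{\vx}}\right)\frac{\mM\vx}{\norm{\mM\vx}} .
\]
This is \eqref{eq:matrix}, because $\tanh(a/2)=\tanh a/(1+\sech a)$. It equals $\mM\vx$ when $\mM$ is orthogonal, because then $\norm{\mM\vx}=\norm{\vx}$. The two composition rules follow by cancelling $\log_\vo\circ\exp_\vo$, after using Theorem~\ref{thm:mul} for the second. \qed

\end{document}
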